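# Invariance and Body-Order Still Add in Deep Networks, but Only with Feature Learning: Minimax Rates on $\mathrm{SO}(3)^n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks pass $K$-body features through nonlinear layers, so their output couples all $n$ bodies. On $\mathrm{SO}(3)^n$, existing theory bounds their effective dimension by $3(n-1)$, or by $3K$ through compositional arguments. We determine its value. For networks of any fixed depth with $s$-smooth kernels, smooth activations and $K\ge2$, invariance lowers the effective dimension to $3(K-1)$. This is the value Li and Li found for plain sums, and it holds even when no hidden layer is equivariant. In contrast with sums, kernel methods cannot reach it: on orbit-pooled networks, every linear estimator has effective dimension at least $3K-O(1/n)$. Feature learning recovers the gain. Gradient flow with weight decay on an explicit equivariant network attains the minimax rate up to logarithms whenever $s\le 3K(K-1)/4$, and for every $s$ it beats all linear estimators once $n$ is large. Both hypotheses of the additive law are needed. At $K=1$ the effective dimension is $6s/(4s+3)$ instead of $0$, and one ReLU layer breaks the law whenever $s>3(K-1)/2$. The results hold for every compact connected Lie group, and the minimax rates extend to point clouds and to $\mathrm{SE}(3)^n$.

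## 1 Introduction

Models of molecules and rigid-body systems rest on two priors: the target ignores the global frame, and it is built from clusters of at most $K$ bodies. Li and Li [1] proved that on $\mathrm{SO}(3)^n$ these priors lower the effective dimension additively, from $3n$ to $3K$ and then to $3(K-1)$. They propose this as a mechanism behind the data efficiency of MACE [2] and NequIP [3], and ask whether trained equivariant networks attain such rates.

Their theorem concerns *sums* of $K$-body terms, and networks do not compute sums. One product of two features can have body order $2K$, and a few layers reach $n$. The proof does not transfer either. It uses the fact that every ANOVA component of an invariant function is invariant, whereas the hidden features of an invariant network can depend on all $3K$ coordinates of a cluster. We therefore ask: *does the additive law survive nonlinear layers, and which learning procedures obtain the gain it promises?*

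Our contributions are:

- **The additive law for deep networks.** We prove matching upper and lower rates at every smoothness $s>0$ (Theorem 1). Data augmentation attains the rate for smooth targets, and the law extends to $\mathrm{SE}(3)$ (Corollaries 2 and 3).
- **Linear estimators lose the invariance gain.** As $n$ grows, their best exponent tends to the exponent without any symmetry (Theorem 4). This covers all invariant kernels and the spectral estimator of [1].
- **Training recovers it.** Gradient flow on a quadratic equivariant network attains the minimax exponent over an explicit range of smoothness, without knowing the architecture of the target (Theorem 5).
- **The limits of additivity.** An interaction term appears for one-body kernels, where we compute it exactly, and for ReLU activations (Theorem 6).

**Table 1:** Effective dimensions on $\mathrm{SO}(3)^n$. The first two rows are from [1]. The $O(1/n)$ terms are for fixed $s$ and $K$.

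| Target class | Minimax | Best linear estimator |
|---|---|---|
| sums of $K$-body terms | $3K$ | $3K$ |
| invariant sums | $3(K-1)$ | $3(K-1)$ |
| deep networks $\mathcal D_K$ | $3K$ | $3K$ |
| pooled deep networks $\mathcal D_{K,\mathrm{inv}}$, $K\ge2$ | $3(K-1)$ | $3K-O(1/n)$ |
| pooled deep networks $\mathcal D_{1,\mathrm{inv}}$ | $6s/(4s+3)$ | $3-O(1/n)$ |

## 2 Related Work

**Statistical value of invariance.** Exact gains are known for kernel and projection estimators [4, 5, 6, 7], and quotient-dimension approximation rates are known for equivariant networks [8]. The closest result is [1]. These analyses concern linear smoothness or kernel classes. Applied to a deep body-ordered network, the quotient principle gives only $3(n-1)$. Architecture-dependent scaling exponents have been observed empirically [3, 9].

**Compositional models.** Rates for compositions are governed by the input dimension and smoothness of the constituent functions [10, 11]. For our networks this gives $3K$, with or without symmetry. Theorem 1 shows that invariance of the output removes three dimensions from constituents that are not themselves invariant.

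**Feature learning and kernels.** Linear estimators see only second moments of a class, a classical source of lower bounds [12, 13]. We use this principle through the learning-curve inequality of Opper and Vivarelli [14]. Waber et al. [15] quantify how a finite symmetry speeds up feature recovery in multi-index models. We study a different effect, in which the gain from a continuous symmetry is unavailable without feature learning.

**Quadratic networks.** We borrow three ideas: weight decay induces a nuclear norm [16]; wide quadratic or homogeneous networks can be optimized globally [17, 18]; and tensors should be unfolded into balanced matrices [19]. The new ingredients are an inequality along orbits and a splitting of clusters adapted to it (Lemmas 11 and 12).

## 3 Theory

### 3.1 Setup

**Observation model.** Let $G$ be a compact connected Lie group of dimension $d\ge1$, realized by orthogonal matrices. For $\mathrm{SO}(3)$, $d=3$. Integrals use Haar probability measure. For $x=(g_1,\dots,g_n)\in G^n$ write $hx=(hg_1,\dots,hg_n)$ and $x_S=(g_i)_{i\in S}$. *Pooling* is the orthogonal projection
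$$(Au)(x)=\int_G u(hx)\,dh .$$
We observe $N$ i.i.d. pairs with $Y_\alpha=f^*(X_\alpha)+\xi_\alpha$ and independent noise $\xi_\alpha\sim\mathcal N(0,\sigma^2)$. The design is Haar unless stated otherwise. The minimax risk $\mathcal R_N$ is measured in squared $L^2$ norm of the design. A class has *effective dimension* $D_{\rm eff}$ if $\mathcal R_N$ is of order $N^{-2s/(2s+D_{\rm eff})}$ up to logarithms. We fix $n\ge2$ and $1\le K\le n$, and put
$$D=Kd,\qquad D_0=(K-1)d,\qquad P=\tbinom nK .$$
Constants may depend on all fixed parameters but not on $N$ or the target, and $\tilde O$ hides powers of $\log N$.

**Deep classes.** Let $C^s$ be the Hölder space whose derivatives of order $\lceil s\rceil-1$ have Hölder exponent $s-\lceil s\rceil+1$. The class $\mathcal D_K$ consists of all functions
$$u(x)=F\big((\varphi_S(x_S))_{|S|=K}\big).\tag{1}$$
The *kernels* $\varphi_S:G^K\to\mathbb R^w$ have coordinates of $C^s$ norm at most $R$. The *readout* $F:[-R,R]^{wP}\to\mathbb R$ has $C^\beta$ norm at most $R$, where $\beta$ is a fixed integer that is large enough in terms of $n,K,w,s,d$. Kernels and readout are both unknown. The *pooled class* is
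$$\mathcal D_{K,\mathrm{inv}}=\{Au:u\in\mathcal D_K\}.$$

**What the classes contain.** Taking $F$ linear gives the Hölder versions of the classes in [1]. More generally, (1) covers any finite network in which geometry enters through kernels on at most $K$ bodies and all other operations are smooth. Such operations include tensor products, SiLU gates and softmax attention. Depth affects only $w$ and $R$.

If such a network is invariant, by construction or otherwise, then $u=Au\in\mathcal D_{K,\mathrm{inv}}$. The pooled class also contains group-convolutional networks [20] with $K$-body lifting kernels, finitely supported filters, smooth activations and global pooling. The filters only add left-shifted copies of the kernels.

### 3.2 Minimax rates for deep networks

**Theorem 1 (Additive law at any depth).** *Let $K\ge2$ and $s>0$. Then $\mathcal R_N(\mathcal D_K)\asymp N^{-2s/(2s+D)}$, and*
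$$N^{-2s/(2s+D_0)}\ \lesssim\ \mathcal R_N(\mathcal D_{K,\mathrm{inv}})\ \lesssim\ N^{-2s/(2s+D_0)}\cdot\begin{cases}1,&K\ge3,\\ \log^2N,&K=2.\end{cases}$$
*The displayed bounds also hold for the class of invariant members of $\mathcal D_K$. The upper bounds hold for every design.*

*Proof sketch.* A perturbation of a kernel reaches the pooled output through an integral along an orbit, taken against the backpropagated signal. That signal is itself $C^s$. A kernel component of frequency $M$, with frequency $L\le M$ along the orbit, therefore has effect $(LM)^{-s}$. There are $L^dM^{D_0}$ such components, which is at most $(LM)^{D_0}$ when $K\ge2$. Appendix B gives the proof.

**Corollary 2 (Augmentation suffices).** *Let $K\ge2$, $s>D_0/2$, and let $f^*\in\mathcal D_K$ be invariant. Let $\hat u$ minimize the augmented loss $\sum_\alpha\int(Y_\alpha-u(hX_\alpha))^2dh$ over the unconstrained class $\mathcal D_K$. Then $A\hat u$ has risk $\tilde O(N^{-2s/(2s+D_0)})$.*

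**Corollary 3 (Euclidean motions).** *Let the bodies be points of $\mathbb R^3$, with $K\ge3$ and $q=3K-6$, or elements of $\mathrm{SE}(3)$, with $K\ge2$ and $q=6(K-1)$. Confine the positions to a ball, let the kernels be $C^s$ functions of the relative positions and orientations in a cluster, and pool over $\mathrm{SO}(3)$. Suppose the design has a bounded density that is bounded below on some open set. Then the minimax risk is of order $N^{-2s/(2s+q)}$, up to a factor $\log^2N$ when $q=3$.*

Here only the positions are relative: the kernels are translation invariant, but need not be rotation invariant.

### 3.3 Linear estimators lose the gain

An estimator is *linear* if $\hat f=\sum_\alpha Y_\alpha w_\alpha$, where the functions $w_\alpha$ may depend on the inputs but not on the labels. Examples are spectral projection and kernel ridge regression with any kernel, including neural tangent kernels, with or without augmentation. Write $\mathcal R_N^{\rm lin}$ for the minimax risk over linear estimators.

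**Theorem 4 (Linear rates).** *Let $K\ge1$, $s>0$ and $p=\lfloor n/K\rfloor$. Then*
$$N^{-(2s+d/p)/(2s+D)}\ \lesssim\ \mathcal R_N^{\rm lin}(\mathcal D_{K,\mathrm{inv}})\ \le\ \tilde O\big(N^{-2s/(2s+D)}\big).$$
*The upper bound also holds for $\mathcal D_K$.*

*Proof sketch.* Multiply independent random kernels of frequency $M$ on $p$ disjoint clusters, and pool. The result has only $O(M^D)$ parameters, but its variance is spread over $M^{pD-d}$ directions. A linear estimator saves $d$ dimensions once, rather than once per cluster (Appendix C).

### 3.4 Gradient flow recovers the gain

**Features.** Let $\mathcal P_M$ be the space of real polynomials of degree at most $M$ in the matrix entries of $G$. For $\mathrm{SO}(3)$ it is spanned by the real Wigner functions with $\ell\le M$. Put $\mathcal E_0=\mathcal P_{2^n}$ and $\mathcal E_l=\mathcal P_{2^{n+l}}\ominus\mathcal P_{2^{n+l-1}}$ for $l\ge1$. With $\nu=\log_2N$, define
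$$\mathcal U_b=\bigoplus\Big\{\mathcal E_{l_1}\otimes\dots\otimes\mathcal E_{l_n}:\ \sum_il_i-\max_il_i\le b,\ \ \max_il_i\le\nu\Big\}.$$
Let $e_b(x)$ be the vector of values of an orthonormal basis of $\mathcal U_b$.

**Network and loss.** For an integer $0\le B\le\nu/d$, consider
$$f_\theta=W+\sum_{b=0}^BA\big[\,|U_b^\top e_b|^2-|V_b^\top e_b|^2\,\big].$$
The square matrices $U_b,V_b$ are trained. So is $W$, an invariant element of $\mathcal U_B$ written in orthonormal coordinates. This is a group-convolutional network with a lifting layer, square activation, global pooling and a linear skip connection. The loss is
$$\mathcal L(\theta)=\frac1N\sum_\alpha(Y_\alpha-f_\theta(X_\alpha))^2+\Omega(\theta),$$
with weight decay
$$\Omega(\theta)=\frac{\|W\|_2^2}{N}+\sum_b\lambda_b\big(\|U_b\|_F^2+\|V_b\|_F^2\big),\qquad \lambda_b=(\log N)^{n+1}\sqrt{2^{db}/N}.$$

**Theorem 5 (Rates under training).** *Let $K\ge2$ and $s>0$, and let the design have bounded density. Set*
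$$\gamma=\min\Big\{\frac{2s}{2s+D_0},\ \frac{4s+D}{4s+3D}\Big\},\qquad B=\lfloor(1-\gamma)\nu/d\rfloor .$$
*From every initialization with all $U_b,V_b$ invertible, gradient flow on $\mathcal L$ converges to a global minimizer $\hat\theta$. The predictor $\hat f$ obtained by clipping $f_{\hat\theta}$ to $[-R,R]$ satisfies*
$$\sup_{f^*\in\mathcal D_{K,\mathrm{inv}}}\mathbb E\|\hat f-f^*\|^2=\tilde O(N^{-\gamma}).$$
*The exponent $\gamma$ equals the minimax exponent of Theorem 1 when $s\le K(K-1)d/4$. The risk bound also holds for any $\hat\theta$ with loss within $1/N$ of the minimum, and when $B$ is selected on a held-out half of the sample.*

With held-out selection, the learner needs no knowledge of $K$, $s$, $w$ or the depth. Minimizing $\mathcal L$ is also equivalent to a convex program of size polynomial in $N$.

For example, take $\mathrm{SO}(3)$ with $K=3$, $s=4$ and $n=30$. The trained network has the optimal exponent $4/7\approx0.571$. No linear estimator has exponent above $0.489$, and the optimum without symmetry is $8/17\approx0.471$.

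*Proof sketch.* Expand the target into products of band-limited kernels. Products of small dimension go to $W$. For each remaining product, sort the factors by frequency and deal them alternately into two groups. The product of the two groups has rank one, so it costs little weight decay. Pooling makes the highest-frequency body of each group statistically free, which explains the term $-\max_il_i$ in $\mathcal U_b$ (Appendix D).

## 4 Limits of the Additive Law

Theorem 1 assumes $K\ge2$ and a smooth readout. Neither assumption can be dropped.

**Theorem 6 (Interaction terms).** *Let $s>0$.*

*(i) For $K=1$,*
$$N^{-(4s+d)/(4s+2d)}\lesssim\mathcal R_N(\mathcal D_{1,\mathrm{inv}})\le\tilde O\big(N^{-(4s+d)/(4s+2d)}\big).$$
*Thus $D_{\rm eff}=2sd/(4s+d)$, whereas additivity predicts $0$.*

*(ii) Let $n\ge2K$ and let $S,S'$ be disjoint clusters. The class of functions*
$$A\big[\,|\varphi(x_S)+\varphi'(x_{S'})|-|\varphi(x_S)-\varphi'(x_{S'})|\,\big],\qquad\|\varphi\|_{C^s},\|\varphi'\|_{C^s}\le R,$$
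*has minimax risk $\gtrsim N^{-(2s+d)/(2s+d+D)}$. This is polynomially slower than the additive rate whenever $s>D_0/2$.*

The readout in (ii) is a known layer of four ReLU units, and $s>D_0/2$ is the smoothness range treated in [1]. The proofs are in Appendices E and F.

## 5 Discussion and Conclusion

**Main takeaway.** The body order of the kernels sets the rate, however large the body order of the output. Invariance still removes $\dim G$ dimensions. In a large system, however, a method that does not learn its features obtains almost none of this gain.

**Limitations.** **Training:** for $s>K(K-1)d/4$, Theorem 5 beats all linear estimators when $n$ is large but falls short of the minimax exponent. Whether an efficient method closes this gap is open. The trained network is wide and quadratic rather than MACE itself, and we do not bound the convergence time of the flow. **Angular resolution:** the hard targets of Theorem 4 use unbounded angular frequencies, so that theorem says nothing about steerable targets with a fixed maximal degree. **Remaining cases:** we prove no matching upper bound for ReLU readouts, and Corollary 3 does not cover pair kernels between point atoms. **Constants:** constants and logarithmic factors are not uniform in $n$ or in the depth. We report no experiments.

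**Conclusion.** Additivity extends from sums of clusters to smooth deep networks. For sums a fixed invariant basis attains it, whereas for pooled deep networks the basis has to be learned.

## A Notation and Background

Throughout, $N$ is sufficiently large, and *entropy* means the logarithm of a covering number. We use five standard results.

- **(T1)** [10, Lemma 4]. If $f^*$ and all members of a finite class $\mathcal N$ are bounded by $R$, then least squares over $\mathcal N$ has risk $\lesssim\min_{f\in\mathcal N}\|f-f^*\|^2+\log(2|\mathcal N|)/N$, for every design.
- **(T2)** [21]. Suppose a uniformly bounded class contains $f^*$ and has sup-norm entropy $O(\epsilon^{-\rho})$ up to logarithms, with $\rho<2$. Then any estimator in the class whose empirical squared loss is at most that of $f^*$ has risk $\tilde O(N^{-2/(2+\rho)})$.
- **(T3)** [22, Theorem 2.5]. If a class contains $f_0,\dots,f_T$, $T\ge2$, at pairwise distance at least $\delta$, and $N\|f_j-f_0\|^2\le\frac{\sigma^2}8\log T$ for all $j$, then $\mathcal R_N\gtrsim\delta^2$.
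- **(T4)** [23]. Let $M_\alpha$ be independent symmetric $m\times m$ matrices with $0\preceq M_\alpha\preceq QI$ and $\sum\mathbb EM_\alpha\preceq\mu I$. Then $\|\sum M_\alpha\|\le6\mu$ except with probability $m2^{-6\mu/Q}$. For fixed symmetric $M_\alpha$ and independent standard Gaussian or Rademacher $v_\alpha$, we have $\|\sum v_\alpha M_\alpha\|\le t\|\sum M_\alpha^2\|^{1/2}$ except with probability $2me^{-t^2/2}$.
- **(T5)** [24, Theorem 3.3, with a constant sub-root function]. Let a uniformly bounded class of nonnegative functions have expected Rademacher complexity at most $\mathfrak R$. With probability at least $1-e^{-t}$, every member satisfies $\mathbb Eg\le\frac2N\sum g(X_\alpha)+C(\mathfrak R+t/N)$.

**Lemma 7 (Polynomials).**

*(a) The space $\mathcal P_M$ is invariant under left and right translations, and $\dim\mathcal P_M\lesssim M^d$ for $M\ge1$.*

*(b) A function $\psi$ of bounded $C^s$ norm on a product of copies of $G$ and intervals is within $O(M^{-s})$ of a polynomial of degree at most $M$ in sup norm. Hence $\psi=\sum_{j\ge0}\psi^{(j)}$ with $\deg\psi^{(j)}\le2^j$ and $\|\psi^{(j)}\|_\infty\lesssim2^{-sj}$.*

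*(c) If $E$ is a finite-dimensional translation-invariant space of continuous functions on a compact group, then $\|f\|_\infty^2\le\dim E\,\|f\|_2^2$ for $f\in E$.*

*Proof.* (a) Translations act linearly on matrix entries, and $G$ is a real algebraic variety of dimension $d$. (b) Extend $\psi$ to an ambient cube and apply Jackson's theorem. (c) The sum of squares of an orthonormal basis is translation invariant, so it equals $\dim E$ everywhere. ∎

**Lemma 8 (Product expansion).** *Every $u\in\mathcal D_K$ can be written as*
$$u=\sum_{k\in\mathbb Z^{wP}}c_k\prod_S\psi_{k,S}(x_S),\qquad\|\psi_{k,S}\|_{C^s}\le1,\qquad|c_k|\lesssim(1+|k|)^{P\lceil s\rceil-\beta}.$$
*In particular $\sum|c_k|\lesssim1$. For $\mathbf j=(j_S)\in\mathbb Z_{\ge0}^P$ put $|\mathbf j|=\sum j_S$ and $u_{\mathbf j}=\sum_kc_k\prod_S\psi_{k,S}^{(j_S)}$. Then*
$$\|u_{\mathbf j}\|_\infty\lesssim2^{-s|\mathbf j|},\qquad\Big\|u-\sum_{|\mathbf j|\le J}u_{\mathbf j}\Big\|_\infty\lesssim(1+J)^P2^{-sJ}.\tag{2}$$

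*Proof.* Extend $F$ to a periodic $C^\beta$ function on a larger cube and expand it in products of sines and cosines. The coefficients are $O((1+|k|)^{-\beta})$. After the kernels are substituted, each product factors over $S$, and each factor has $C^s$ norm $O((1+|k|)^{\lceil s\rceil})$. Normalize the factors. Lemma 7(b) then gives (2). ∎

**Bump functions.** Give $G^K$ the product of bi-invariant metrics. The diagonal action is isometric, and $\operatorname{dist}(hz,z)=\sqrt K\operatorname{dist}(h,e)$ does not depend on $z$. For large $M$, choose $m\asymp M^D$ points $z_a$ at pairwise distance at least $5/M$. Let $\omega_a\in[0,1]$ be a rescaled smooth bump supported within $1/M$ of $z_a$ and equal to $1$ within $1/(2M)$. For a small constant $c$, all functions
$$\varphi_\varepsilon=cM^{-s}\sum_a\varepsilon_a\omega_a,\qquad\varepsilon\in\{\pm1\}^m,\tag{3}$$
have $C^s$ norm at most $R$.

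## B Entropy after Pooling

For $\chi$ on $G\times[0,1]^q$ define the weak norm
$$\|\chi\|_*=\sup_r\ \sup_{\|a\|_{C^s(G)}\le1}\Big|\int a(h)\chi(h,r)\,dh\Big|\ \le\ \sup_r\|\chi(\cdot,r)\|_2 .$$

**Lemma 9 (Weak entropy).** *Let $q\ge d$ and $J\ge1$ be integers. Put $\kappa_J=1$ if $q>d$ and $\kappa_J=J$ if $q=d$. Every bounded subset of $C^s(G\times[0,1]^q)$ contains a $\|\cdot\|_*$-net of radius $O(\kappa_J2^{-sJ})$ and log-cardinality $O(\kappa_J^22^{qJ})$.*

*Proof.* Write $\chi=\sum\chi^{(j)}$ as in Lemma 7(b). The terms with $j>J$ contribute $O(2^{-sJ})$. Put $\eta=1/(2d)$ if $q>d$ and $\eta=0$ otherwise. For $j\le J$ set $i=J-j$ and $L=2^{(1+\eta)i}$. Let $\Pi_L$ be the orthogonal projection onto $\mathcal P_L$ in the variable $h$.

If $\|a\|_{C^s}\le1$, then $\|a-\Pi_La\|_2\lesssim L^{-s}$. Since $\Pi_L$ is self-adjoint,
$$\|\chi^{(j)}-\Pi_L\chi^{(j)}\|_*\lesssim L^{-s}2^{-sj}=2^{-sJ}2^{-\eta si}.$$
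The function $\Pi_L\chi^{(j)}$ has weak norm $O(2^{-sj})$ and lies in a fixed space of dimension
$$O(L^d2^{qj})=O\big(2^{qJ}2^{-(q-d-\eta d)i}\big).$$
By the volume bound, its entropy at radius $2^{-sJ-i}$ is at most $O(i+1)$ times this dimension.

Sum the radii and the entropies over $0\le i\le J$. If $q>d$, both series converge, because $\eta>0$ and $q-d-\eta d\ge1/2$. If $q=d$, they contribute factors $J$ and $J^2$. Doubling the radius moves the net inside the given set. ∎

For $G^n$ take $q=D_0$ and a smooth surjection $E:[0,1]^d\to G$, which the exponential map provides. Put
$$\chi_S(h,r)=\varphi_S(h,hE(r_2),\dots,hE(r_K)).$$
The $\chi_S$ have bounded $C^s$ norms. For every $x$ there are $h_S\in G$ and $r_S\in[0,1]^q$, not depending on the kernels, such that
$$\varphi_S(hx_S)=\chi_S(hh_S,r_S)\quad\text{for all }h\in G.\tag{4}$$
No continuity of $(h_S,r_S)$ in $x$ is needed.

**Lemma 10 (Pooling sees only the weak norm).** *For networks $u=F\circ\varphi$ and $u'=F'\circ\varphi'$ satisfying (4),*
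$$\|Au-Au'\|_\infty\lesssim\|F-F'\|_\infty+\sum_S\sum_{c\le w}\|\chi_{S,c}-\chi'_{S,c}\|_* .$$

*Proof.* Replacing $F'$ by $F$ costs $\|F-F'\|_\infty$, so assume $F'=F$. Fix $x$ and set
$$a_{S,c}(h)=\int_0^1\partial_{S,c}F\big(t\varphi(hx)+(1-t)\varphi'(hx)\big)\,dt .$$
Then
$$Au(x)-Au'(x)=\sum_{S,c}\int a_{S,c}(hh_S^{-1})\,(\chi_{S,c}-\chi'_{S,c})(h,r_S)\,dh .$$
Each $a_{S,c}$ is an average of compositions of a $C^{\beta-1}$ function with $C^s$ functions. Its translates therefore have $C^s(G)$ norm bounded uniformly in $x$. ∎

*Proof of Theorem 1.* **Upper bounds.** A $C^t$ ball in dimension $k$ has sup-norm entropy $O(\epsilon^{-k/t})$. For large $\beta$, the readouts thus have entropy $O(\epsilon^{-D_0/s})$. By Lemmas 9 and 10, $\mathcal D_{K,\mathrm{inv}}$ has a sup-norm net of radius $O(\kappa_J2^{-sJ})$ and log-cardinality $O(\kappa_J^22^{D_0J})$. Then (T1) gives risk
$$O\big(\kappa_J^2(2^{-2sJ}+2^{D_0J}/N)\big).$$
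Choose $2^J\asymp N^{1/(2s+D_0)}$. For $\mathcal D_K$, apply (T1) with the ordinary entropy bound $O(\epsilon^{-D/s})$.

**Lower bounds.** The class $\mathcal D_K$ contains a fixed multiple of each function (3). By the Varshamov–Gilbert lemma, $e^{cm}$ of these have pairwise distances $\asymp M^{-s}$. Apply (T3) with $M$ a large multiple of $N^{1/(2s+D)}$.

The same construction on $G^{K-1}$, composed with $x\mapsto(g_1^{-1}g_2,\dots,g_1^{-1}g_K)$, gives invariant members of $\mathcal D_K$. This map carries Haar measure to Haar measure, so we obtain the bound with $D_0$. ∎

*Proof of Corollary 2.* By Jensen's inequality, the empirical loss of $A\hat u$ is at most the augmented loss of $\hat u$. That is at most the augmented loss of $f^*$, which equals its empirical loss. Apply (T2) to $\mathcal D_{K,\mathrm{inv}}$ with $\rho=D_0/s$. ∎

*Proof of Corollary 3.* Lemmas 9 and 10 use only (4) and $q\ge d=3$. For points, rotate the first relative position onto the first axis and the second into the plane of the first two axes. This leaves $3K-6$ bounded linear coordinates $r$. For rigid bodies, rotate the first orientation to the identity. This leaves $K-1$ orientations and $K-1$ relative positions, which we parametrize by $6(K-1)$ coordinates. In both cases the cluster is a smooth function of $(h,r)$, so (4) holds and the upper bound follows.

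Near a generic cluster the shapes form a $q$-dimensional manifold. On a suitable chart the induced density is bounded above and below. Bumps on that chart give the lower bound as before. ∎

## C Linear Estimators

*Proof of Theorem 4.* **Step 1: A second-moment bound.** Let $f^*=\sum_k\zeta_k\phi_k$ be a centered random target in a finite-dimensional space, with $\phi_k$ orthonormal and $\operatorname{Cov}(\zeta)=T=\operatorname{diag}(\tau_k)\succ0$. Given the inputs, put $\Phi=(\phi_k(X_\alpha))_{\alpha,k}$. The best linear predictor has mean squared error $\operatorname{tr}(T^{-1}+\Phi^\top\Phi/\sigma^2)^{-1}$. The trace of the inverse is convex and $\mathbb E\Phi^\top\Phi=NI$. As in [14], every linear estimator therefore has average risk at least
$$\sum_k\frac{\tau_k}{1+N\tau_k/\sigma^2}\ \ge\ \frac{\mathbb E\|f^*\|^2}{1+N\max_k\tau_k/\sigma^2}.\tag{5}$$

**Step 2: The prior.** Take disjoint clusters $S_1,\dots,S_p$ and independent copies $\varphi_1,\dots,\varphi_p$ of (3) with uniform signs. For a small constant $c'$, put $u=c'\prod_t\varphi_t(x_{S_t})$ and $f^*=Au\in\mathcal D_{K,\mathrm{inv}}$. Each $\varphi_t$ has covariance kernel
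$$C(z,z')=c^2M^{-2s}\sum_a\omega_a(z)\omega_a(z')\ge0,$$
whose operator norm is $O(M^{-2s-D})$. The covariance of $u$ is a tensor product and $A$ is a projection. Hence $\max\tau_k\lesssim M^{-p(2s+D)}$.

**Step 3: The variance that survives pooling.** We have
$$\mathbb E\|Au\|^2=\mathbb E\langle u,Au\rangle=c'^2\int_G\Big(\int C(z,hz)\,dz\Big)^pdh .$$
The inner integral is nonnegative. It is $\gtrsim M^{-2s}$ when $h$ displaces points by at most $1/(4M)$, and such $h$ have measure $\gtrsim M^{-d}$. Thus $\mathbb E\|f^*\|^2\gtrsim M^{-2ps-d}$. Taking $M=N^{1/(p(2s+D))}$ in (5) proves the lower bound.

**Step 4: The upper bound.** The function $u_{\mathbf j}$ has degree at most $2^{n+l_i}$ in body $i$, where $l_i=\max_{S\ni i}j_S$. Moreover $\sum l_i\le K|\mathbf j|$. So for $|\mathbf j|\le J$, both $u_{\mathbf j}$ and $Au_{\mathbf j}$ lie in $\bigoplus_{\sum l_i\le KJ}\bigotimes_i\mathcal E_{l_i}$. This space has dimension $O(J^n2^{DJ})$.

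Empirical Fourier projection onto it has variance at most $(R^2+\sigma^2)/N$ per coefficient, and (2) bounds its bias. Choose $2^J\asymp N^{1/(2s+D)}$. ∎

## D The Trained Network

### D.1 An inequality along orbits

Put $M_b(x)=\int e_b(hx)e_b(hx)^\top dh$ and $\Theta_b=U_bU_b^\top-V_bV_b^\top$. Then
$$f_\theta=W+\sum_b\operatorname{tr}(M_b\Theta_b).$$
The nuclear norm satisfies $\|\Theta_b\|_1\le\|U_b\|_F^2+\|V_b\|_F^2$. Every symmetric matrix has a representation attaining equality. Also $\dim\mathcal U_b=\tilde O(N^{d+1})$.

**Lemma 11.** *With $Q_b=C(\log N)^n2^{db}$, we have $0\preceq M_b(x)\preceq Q_bI$ for every $x$, and $\int M_b(x)\,dx=I$. Consequently every invariant $W\in\mathcal U_B$ satisfies $\|W\|_\infty^2\le Q_B\|W\|_2^2$, and these functions form a space of dimension at most $Q_B$.*

*Proof.* Let $U$ lie in one block $\bigotimes\mathcal E_{l_i}$ of $\mathcal U_b$, and suppose $l_1$ is the largest level. For fixed $g_1$, the function $U(g_1,\cdot)$ lies in a translation-invariant space of dimension $O(2^{db})$. By Lemma 7(c),
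$$|U(hx)|^2\lesssim2^{db}\|U(hg_1,\cdot)\|_2^2 .$$
Integrating over $h$ gives $\int|U(hx)|^2dh\lesssim2^{db}\|U\|_2^2$. Cauchy–Schwarz over the at most $(1+\nu)^n$ orthogonal blocks gives $M_b(x)\preceq Q_bI$.

The integral of $M_b$ is $I$ by orthonormality. For invariant $W$ we have $|W(x)|^2=\int|W(hx)|^2dh$, which gives the sup-norm bound. That bound says that the squares of an orthonormal basis of invariants sum to at most $Q_B$ at each point. Integrating bounds the dimension. ∎

### D.2 A comparator with small weights

**Lemma 12.** *For each $f^*\in\mathcal D_{K,\mathrm{inv}}$ there is $\theta^\circ$ with $\|f_{\theta^\circ}-f^*\|_\infty^2+\Omega(\theta^\circ)=\tilde O(N^{-\gamma})$.*

*Proof.* Write $f^*=Au$ and $J=\gamma\nu/(2s)\le\nu$. By (2), discarding the terms with $|\mathbf j|>J$ costs squared error $\tilde O(N^{-\gamma})$. There remain $\tilde O(1)$ terms $Au_{\mathbf j}$, and we represent each exactly.

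**Step 1: Placement.** For a family $\mathcal T$ of clusters,
$$\prod_{S\in\mathcal T}\psi^{(j_S)}_{k,S}\in\mathcal U_b\quad\text{whenever}\quad b\ge K\sum_{S\in\mathcal T}j_S-\max_{S\in\mathcal T}j_S.\tag{6}$$
Indeed, let $l_i$ be the largest $j_S$ with $i\in S\in\mathcal T$, where empty maxima are $0$. The product has degree at most $2^{n+l_i}$ in body $i$. We have $\sum l_i\le K\sum j_S$ and $\max l_i=\max j_S$. Finally, $\sum l_i-\max l_i$ is nondecreasing in each $l_i$, so all lower blocks belong to $\mathcal U_b$ too.

Sort the entries of $\mathbf j$ as $j_{(1)}\ge j_{(2)}\ge\cdots$, and put $t=j_{(1)}$ and $y=|\mathbf j|-t$. If $(K-1)t+Ky\le B$, then $Au_{\mathbf j}\in\mathcal U_B$ by (6), and we add it to $W$. By (2), the resulting $W$ has penalty $O(1/N)$. For every other term, the definition of $B$ gives
$$D_0t+Dy>(1-\gamma)\nu.\tag{7}$$

**Step 2: Alternating split.** For such a term, divide the clusters into those in odd and those in even sorted positions. Put
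$$b=(K-1)t+K(j_{(3)}+j_{(5)}+\cdots).$$
By (6) and $j_{(2i)}\le j_{(2i-1)}$, both partial products lie in $\mathcal U_b$. Since $j_{(2i+1)}\le j_{(2i)}$ and $K\ge2$,
$$db\le D_0t+\tfrac12Dy\le D_0|\mathbf j|.\tag{8}$$
As $D_0J\le(1-\gamma)\nu$, this gives $b\le B$.

The $L^2$ norms of the two partial products have product $O(2^{-s|\mathbf j|})$. Symmetrize the outer product of their coefficient vectors and sum against $c_k$. We obtain $Au_{\mathbf j}=\operatorname{tr}(M_b\Theta)$ with $\|\Theta\|_1\lesssim2^{-s|\mathbf j|}$. The penalty for this term is $\tilde O(2^{db/2-s|\mathbf j|}N^{-1/2})$. It remains to prove
$$2s|\mathbf j|-db\ge(2\gamma-1)\nu.\tag{9}$$

**Step 3: Exponents.** The map $\gamma\mapsto(2\gamma-1)/(1-\gamma)$ is increasing, so
$$\kappa:=\frac{2\gamma-1}{1-\gamma}=\min\Big\{\frac{2s-D_0}{D_0},\ \frac{2s-D/2}{D}\Big\}.$$
The first entry attains the minimum exactly when $s\le KD_0/4$. This is the threshold in Theorem 5.

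If $s\le D_0/2$, then $\gamma=2s/(2s+D_0)$, and (8) gives
$$2s|\mathbf j|-db\ge(2s-D_0)J=(2\gamma-1)\nu .$$
If $s>D_0/2$, then $\kappa>0$, and (8) and (7) give
$$2s|\mathbf j|-db\ge(2s-D_0)t+(2s-\tfrac D2)y\ge\kappa(D_0t+Dy)\ge(2\gamma-1)\nu .$$
This proves (9). Add the matrices assigned to each $b$ and factor each sum with minimal weight. ∎

### D.3 Convergence of the flow

**Lemma 13.** *If all $U_b,V_b$ are initially invertible, gradient flow converges to a global minimizer of $\mathcal L$.*

*Proof.* The loss is a coercive polynomial, so the trajectory is bounded. Bounded gradient trajectories of analytic functions converge to critical points [25].

The loss is a convex function of $W$ and the matrices $U_bU_b^\top,V_bV_b^\top$. Let $U$ be any one of the factors, and let $Z(t)$ be the symmetric gradient with respect to $UU^\top$. Then $\dot U=-2ZU$, so $U(t)$ stays invertible. In the limit, $Z_\infty U_\infty=0$.

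Suppose $Z_\infty$ has negative eigenvalues. Let $\mu$ be the smallest of their absolute values, let $\Pi_-$ project onto their eigenspaces, and put $\Pi_+=I-\Pi_-$. Choose $t_0$ so that $\|Z(t)-Z_\infty\|\le\mu/4$ for $t\ge t_0$. By invertibility there is $v$ such that $z(t)=U(t)v$ is a unit vector in the range of $\Pi_-$ at time $t_0$. The quantity $H=|\Pi_-z|^2-|\Pi_+z|^2$ satisfies $H(t_0)=1$ and
$$\dot H=-4\langle(\Pi_--\Pi_+)z,Zz\rangle\ge4\mu|\Pi_-z|^2-\mu|z|^2\ge\mu H .$$
So $H\to\infty$, which contradicts boundedness.

Thus $Z_\infty\succeq0$, and $\langle Z_\infty,UU^\top-U_\infty U_\infty^\top\rangle\ge0$ for every $U$. The gradient in $W$ vanishes in the limit, so convexity gives global optimality. ∎

### D.4 Risk bound

*Proof of Theorem 5.* Let $\hat\theta$ have loss within $1/N$ of the minimum. Write $\langle\cdot,\cdot\rangle_N$ for the empirical inner product. Let $\Pi$ project $\mathbb R^N$ onto the sample values of invariant members of $\mathcal U_B$. By Lemma 11, its rank is at most $Q_B=\tilde O(N^{1-\gamma})$. Call an event *overwhelming* if its failure probability decays faster than every power of $N$.

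**Step 1: Noise.** The bounded density and Lemma 11 give $\mathbb EM_b(X)\preceq CI$. By (T4), with overwhelming probability
$$\Big\|\sum_\alpha M_b(X_\alpha)^2\Big\|\le Q_b\Big\|\sum_\alpha M_b(X_\alpha)\Big\|\lesssim Q_bN .$$
Apply (T4) again with $t=\log N$. For $v=\xi$, or for Rademacher $v$, with overwhelming probability
$$\Big\|\frac1N\sum_\alpha v_\alpha M_b(X_\alpha)\Big\|\le\frac{\lambda_b}4\quad\text{for all }b\le B.\tag{10}$$
Given the inputs, (10) defines a symmetric convex set of vectors $v$. By Anderson's inequality, its probability cannot decrease when the Gaussian covariance decreases. So (10) is also overwhelming for $v=(I-\Pi)\xi$. A chi-square tail bound gives $\|\Pi\xi\|_N^2=\tilde O(N^{-\gamma})$ with overwhelming probability.

**Step 2: Empirical error.** Comparing with $\theta^\circ$ from Lemma 12 gives
$$\|f_{\hat\theta}-f^*\|_N^2+\Omega(\hat\theta)\le\tilde O(N^{-\gamma})+2\langle\xi,f_{\hat\theta}-f_{\theta^\circ}\rangle_N .$$
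The vector $(I-\Pi)\xi$ is orthogonal to both skip connections. By (10) and nuclear-norm duality, the last term is at most
$$2\|\Pi\xi\|_N\|f_{\hat\theta}-f_{\theta^\circ}\|_N+\tfrac12\big(\Omega(\hat\theta)+\Omega(\theta^\circ)\big).$$
Absorbing terms on the left, we find a deterministic $\delta_N=\tilde O(N^{-\gamma})$ such that, with overwhelming probability,
$$\|f_{\hat\theta}-f^*\|_N^2+\Omega(\hat\theta)\le\delta_N.\tag{11}$$

**Step 3: Population error.** Consider the class
$$\mathcal Q=\Big\{\sum_b\operatorname{tr}(M_b\Theta_b):\ \sum_b\lambda_b\|\Theta_b\|_1\le\delta_N\Big\}.$$
By (10) for Rademacher signs, its expected Rademacher complexity is $O(\delta_N)$. The failure event is negligible because $Q_b/\lambda_b$ is polynomially bounded.

Under (11) we have $\|\hat W\|_2^2\le N$. By Lemma 11, this ball has a sup-norm $1/N$-net of log-cardinality $O(Q_B\log N)$. For each net point $W$, the class
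$$\{(\operatorname{clip}(W+q)-f^*)^2:q\in\mathcal Q\}$$
is bounded, and by the contraction principle it has Rademacher complexity $O(\delta_N)$. Apply (T5) with $t=CQ_B\log N$ and take a union bound over the net. Clipping does not increase the empirical error, so with probability $1-O(1/N)$,
$$\|\hat f-f^*\|^2\lesssim\delta_N+Q_B\log N/N=\tilde O(N^{-\gamma}).$$
On the remaining event the error is at most $4R^2$. This proves the risk bound, and Lemma 13 applies it to gradient flow.

**Step 4: Selection of $B$.** Train the $O(\log N)$ candidates on half of the sample. Conditionally on them, apply (T1) to their clipped predictors on the other half. This changes the bound by a constant factor and an added $O(\log\log N/N)$. ∎

## E Lower Bounds for Theorem 6

Put kernels $\varphi_\varepsilon,\varphi_\zeta$ of the form (3) on two disjoint clusters. For part (i), let the readout be a small multiple of their product. For part (ii), use the identity
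$$|y+y'|-|y-y'|=2\operatorname{sign}(yy')\min(|y|,|y'|).$$
In both cases the pooled target is
$$f_\varepsilon=\Lambda\sum_{a,b}\varepsilon_a\zeta_b\,At_{ab}.$$
In (i), $t_{ab}(z,z')=\omega_a(z)\omega_b(z')$ and $\Lambda\asymp M^{-2s}$. In (ii), $t_{ab}(z,z')=\min(\omega_a(z),\omega_b(z'))$ and $\Lambda\asymp M^{-s}$.

**Step 1: Overlaps.** Put $\kappa_{ab,a'b'}=\langle At_{ab},t_{a'b'}\rangle$. A group element $h$ contributes only if it moves $z_{a'}$ to within $2/M$ of $z_a$, and $z_{b'}$ to within $2/M$ of $z_b$. For given $a,a'$, such elements lie in a ball of radius $O(1/M)$. This has three consequences.

- We have $0\le\kappa_{ab,a'b'}\lesssim M^{-2D-d}$. Elements near the identity give $\kappa_{ab,ab}\asymp M^{-2D-d}$.
- For given $a,a',b'$, the overlap is nonzero for only $O(1)$ indices $b$.
- For a nonzero overlap, $a=a'$ if and only if $b=b'$. Either equality forces $h$ to displace every point by at most $2/M$, and the centers are $5/M$-separated.

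**Step 2: The Gram matrix.** We have $\langle f_\varepsilon,f_{\varepsilon'}\rangle=\varepsilon^\top\Gamma\varepsilon'$, where
$$\Gamma_{aa'}=\Lambda^2\sum_{b,b'}\zeta_b\zeta_{b'}\kappa_{ab,a'b'}.$$
The diagonal entries do not depend on $\zeta$ and are of order $\tau:=\Lambda^2M^{-D-d}$. For $a\ne a'$, only terms with $b\neq b'$ occur. For uniform random $\zeta$ we therefore get
$$\mathbb E\Gamma_{aa'}^2\lesssim\Lambda^4M^DM^{-4D-2d}\asymp\tau^2/m .$$
Fix $\zeta$ with $\|\Gamma\|_F^2\lesssim m\tau^2$. Since $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\asymp m\tau$, the Paley–Zygmund inequality yields $r\gtrsim m$ eigenvalues of size $\gtrsim\tau$. Let $\Pi$ project onto their eigenvectors.

**Step 3: Packing.** For independent uniform sign vectors, $\mathbb E|\Pi(\varepsilon-\varepsilon')|^2=2r$. The Hanson–Wright inequality gives
$$\Pr\big(|\Pi(\varepsilon-\varepsilon')|^2\le r\big)\le2e^{-cr}.$$
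By Markov's inequality, at least half of all sign vectors satisfy $\varepsilon^\top\Gamma\varepsilon\le2\operatorname{tr}\Gamma$. Sample $e^{c'm}$ vectors from this set, with $c'$ small. By a union bound, with positive probability all pairs satisfy $\|f_\varepsilon-f_{\varepsilon'}\|^2\asymp m\tau$.

**Step 4: Rates.** Choose $M$ so that $N\tau$ is a small constant. Then (T3) gives $\mathcal R_N\gtrsim M^D/N$. In (i) we have $D=d$ and $M^{4s+2d}\asymp N$. In (ii) we have $M^{2s+D+d}\asymp N$. These are the stated bounds. Finally, the exponent in (ii) is below $2s/(2s+D_0)$ exactly when $D/(2s+d)>D_0/(2s)$, that is, when $s>D_0/2$. ∎

## F Upper Bound for One-Body Kernels

Put $\rho=2d/(4s+d)$.

**Lemma 14.** *The class $\{A[\psi_1\otimes\dots\otimes\psi_n]:\|\psi_i\|_{C^s(G)}\le1\}$ has $L^2$ entropy $O(\epsilon^{-\rho})$, up to powers of $\log(1/\epsilon)$.*

*Proof.* Expand every factor dyadically. Up to error $O(\epsilon)$, only the terms with $|\mathbf j|\le(2/s)\log_2(1/\epsilon)$ matter. Their number is polylogarithmic, so it suffices to prove the bound for each $\mathbf j$ separately.

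Let $M=2^{j_{(2)}}$. Along an orbit, the product of all factors except the top one lies in $\mathcal P_{nM}$. Projecting the top factor onto $\mathcal P_{nM}$ therefore leaves the pooled term unchanged. The term has the form $\Lambda A[v_1\otimes\dots\otimes v_n]$, with $\Lambda=CM^{-2s}$, $v_i\in\mathcal P_{nM}$ and $\|v_i\|_2\le1$. Counting parameters bounds its entropy by $M^d$, up to logarithms.

For a second bound, put $\delta=\epsilon/(n\Lambda)$. For fixed $x'$, the function $g\mapsto A[v\otimes v'](g,x')$ is a convolution of $v$ with the reflected restriction of $v'$ to the orbit of $x'$. By Plancherel's theorem,
$$\|A[v\otimes v']\|_2\le\max_\pi\|\hat v(\pi)\|_{\rm op}\,\|v'\|_2,$$
where $\pi$ ranges over irreducible representations. Deleting all singular values below $\delta$ from all matrices $\hat v_i(\pi)$ thus changes the term by at most $\epsilon$.

Since $\sum_\pi d_\pi\|\hat v_i(\pi)\|_F^2\le1$, the remaining ranks $r_\pi$ of each factor satisfy $\sum_\pi d_\pi r_\pi\le\delta^{-2}$. Each remaining rank-one piece is specified by one of $O(M^d)$ labels $\pi$ and by $O(d_\pi)$ bounded real numbers, at precision polynomial in $\epsilon$. This bounds the entropy by $\delta^{-2}$, up to logarithms.

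Finally, $\min\{M^d,M^{-4s}\epsilon^{-2}\}\le\epsilon^{-\rho}$ for every $M$. ∎

*Proof of the upper bound in Theorem 6(i).* Pool the expansion of Lemma 8 and cover its $k$th term at radius $\epsilon(1+|k|)^{-wn-1}$. The radii sum to $O(\epsilon)$. By Lemma 14, the total entropy is, up to logarithms, at most
$$\epsilon^{-\rho}\sum_k(1+|k|)^{\rho(n\lceil s\rceil+wn+1-\beta)}\lesssim\epsilon^{-\rho}$$
for large $\beta$. Choose the net inside the class and apply (T1). The risk is $\tilde O(N^{-2/(2+\rho)})=\tilde O(N^{-(4s+d)/(4s+2d)})$. ∎
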